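# A Condition Number for Coordinate Descent with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a model has very many parameters, we would like to change only a few of them per iteration. If the feasible set is a product of intervals, coordinate descent does this with guarantees like those of gradient descent [Nes12]. If the constraints couple the coordinates, several coordinates must move together, and both their number and the speed of the method depend on the feasible set.

Sinha [Sin15] studied the method that takes a projected gradient step in $k$ coordinates over a compact convex set $X$. His convergence argument uses a *path assumption*: from every point, every linear objective can be minimized by finitely many improving $k$-coordinate moves. It also uses a *continuity assumption* on the value of the subproblem, which he verifies for polyhedra. He leaves open the treatment of intersections of convex sets and the dependence of the rate on $X$. The rate bounds we know for such methods concern linear coupling constraints [LS07, TY09, Bec14, NP14, RMS+23]. Methods for more general problems project the whole vector [HMR18] or solve a smoothed problem [CN24].

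This paper addresses both questions for arbitrary convex bodies, with no smoothness or continuity assumption.

- The method converges in every orthonormal basis exactly when all normal cones of $X$ have dimension less than $k$.
- It has the rate of projected gradient descent in every basis, up to a constant factor, exactly when a geometric number $\kappa_k(X)$ is finite.
- In each fixed dimension, its worst-case complexity on linear objectives is polynomially equivalent to $\kappa_k(X)$.

When either condition fails, the corresponding guarantee fails in almost every basis. The positive results extend to intersections, including those with boxes, simplices and $l_p$ balls. Finally, we show that in a special basis the path assumption alone does not imply convergence.

## 2 Problem Statement and Proposed Approach

Let $X\subset\mathbb R^n$ be compact and convex with diameter $D$, and let $f$ be convex with $L$-Lipschitz gradient. We solve

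$$\min_{x\in X}f(x)$$

by changing at most $k$ coordinates at a time, where $1\le k<n$. We write $x^\star$ for a minimizer and $\Delta(x)=f(x)-f(x^\star)$ for the gap. A *body* is a compact convex set with nonempty interior. Norms are Euclidean, and $P_U$ is the orthogonal projection onto $U$. All bases are orthonormal, and "almost every" refers to Haar measure.

### 2.1 Approach

For a block $S$ of $k$ indices, let $V_S$ be the span of the corresponding basis vectors. The iteration of [Sin15] is

$$x^{t+1}\in\arg\min_{z\in X\cap(x^t+V_S)}\ \nabla f(x^t)^T(z-x^t)+\frac L2\|z-x^t\|^2. \tag{1}$$

Unless stated otherwise, $S$ is drawn uniformly and independently at each iteration. For linear $f$ we allow $L=0$, with ties broken arbitrarily. The *gain* of a block is minus the optimal value in (1), and $f$ decreases by at least the gain. Let $\delta(x)$ be the largest gain at $x$.

We use two quantities that do not depend on the basis. The first is

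$$m(X)=\max_{x\in X}\dim N(x),$$

where $N(x)$ is the normal cone at $x$.

**Theorem 2.1** Let $X$ be a body.

1. If $m(X)<k$, then $\Delta(x^t)\to0$ almost surely for every basis, objective and starting point. For $L>0$, cycling through the blocks also converges.
2. If $m(X)\ge k$, then in almost every basis some linear objective has a non-optimal point that no feasible $k$-coordinate move improves.

For the second quantity, call $z+\{w\in W:\|w\|\le\rho\}$ a *disc* of center $z$, radius $\rho$ and codimension $m$ when $W$ is a subspace of dimension $n-m$. Define $\kappa_k(X)$ as the least $\kappa\ge1$ with the following property, or as $\infty$ if there is none:

> For all $x,y\in X$, the set $X$ contains a disc of center $(x+y)/2$, radius $\|x-y\|/(2\kappa)$ and codimension $k-1$.

We call $X$ *round* if $\kappa_k(X)<\infty$. For example, an intersection of $m$ Euclidean balls has $\kappa_{m+1}=1$. The definition is related to the round sections of convex functions studied in [KM05].

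Let $H_k(X)$ be the supremum, over bases, linear objectives and starting points, of the expected number of iterations that (1) with $L=0$ needs to halve the gap. A *descent path* is any sequence of feasible $k$-coordinate moves along which $f$ does not increase.

**Theorem 2.2** Let $X$ be a body and $\kappa=\kappa_k(X)$.

1. If $\kappa<\infty$, there is $q>0$, depending only on $n$ and $\kappa$, such that for every basis, objective and starting point,
$$\mathbb E\Delta(x^t)\le\max\Big\{e^{-qt/4}\Delta(x^0),\ \frac{4LD^2}{qt}\Big\}. \tag{2}$$
2. If $\kappa=\infty$, then in almost every basis (2) fails for every $q>0$. In fact, for every $t$ there are a linear objective and a starting point from which no descent path of $t$ moves halves the gap.
3. There are an absolute constant $C$ and constants $c_n>0$ such that
$$c_n\kappa\le H_k(X)\le(2n\kappa)^{Cn}.$$

We first prove (2) under a general assumption. Section 3 verifies the assumption and proves the converses.

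### 2.2 Proof of Convergence

Let $0<\theta\le1/n$. For $x,y\in X$ and $d=y-x$, call the pair $(x,y)$ *$(m,\theta)$-admissible* if there is a subspace $W$ of codimension at most $m$ such that

$$x+\theta d'\in X\quad\text{whenever}\quad d'-d\in W,\quad d'_i=\tau_id_i,\quad 0\le \tau_i\le n.$$

By convexity, admissibility is preserved when $\theta$ decreases. Since $\|d'-d\|\le n\|d\|$, it holds in every basis if $X$ contains a disc of center $x+\theta d$, radius $n\theta\|d\|$ and codimension $m$.

**Assumption 2.3** For some $\theta>0$, every pair of points of $X$ is $(k-1,\theta)$-admissible.

The next proof adapts the sparse decomposition arguments used for linear constraints in [LS07, TY09].

**Proposition 2.4** If $(x,y)$ is $(k-1,\theta)$-admissible, then

$$\delta(x)\ge-\theta\nabla f(x)^Td-\frac{nL\theta^2}{2}\|d\|^2.$$

**Proof** Consider the polytope of vectors $\tau\ge0$ with $\sum_i\tau_i=n$ and $(\tau_id_i)_i-d\in W$. It is defined by at most $k$ equations, so each vertex has at most $k$ nonzero entries. It contains the all-ones vector, which is therefore the mean of a random vertex.

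The corresponding $d'$ satisfies $\mathbb Ed'=d$. Also $\mathbb E\|d'\|^2\le n\|d\|^2$, because $\tau_i^2\le n\tau_i$. Each $\theta d'$ is a feasible $k$-coordinate move, and averaging the objective of (1) over these moves gives the claim. ∎

**Proposition 2.5** Under Assumption 2.3, the bound (2) holds with $q=\theta/\binom nk$. If $f$ is $\mu$-strongly convex, then also $\mathbb E\Delta(x^t)\le(1-q\mu/L)^t\Delta(x^0)$.

**Proof** Apply Proposition 2.4 with $y=x^\star$ and with $\lambda\theta$ in place of $\theta$, where $0<\lambda\le1$. Since $n\theta\le1$,

$$\delta(x)\ge\theta\big(\lambda\Delta(x)-\lambda^2LD^2/2\big).$$

A best block is drawn with probability at least $1/\binom nk$. Taking expectations and then optimizing $\lambda$ shows that $a_t=\mathbb E\Delta(x^t)$ satisfies

$$a_{t+1}\le a_t-q\min\{a_t/2,\ a_t^2/(2LD^2)\}.$$

Each iteration thus multiplies $a_t$ by at most $1-q/2$, or increases $1/a_t$ by at least $q/(2LD^2)$. One of these happens at least $t/2$ times, which gives (2).

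In the strongly convex case, $-\nabla f(x)^Td\ge\Delta(x)+\mu\|d\|^2/2$. The choice $\lambda=\mu/L$ gives $\delta(x)\ge\theta\mu\Delta(x)/L$. ∎

## 3 Convergence Conditions for Compact Convex Sets

We repeatedly use John's theorem [Joh48]: every body $P\subset\mathbb R^n$ satisfies $a+E\subset P\subset a+nE$ for some point $a$ and some ellipsoid $E$ centered at the origin. If $P=-P$, we may take $a=0$ and replace $n$ by $\sqrt n$.

### 3.1 Normal Cones and Theorem 2.1

**Proposition 3.1** Let $X$ be a body and $y\in\operatorname{int}X$. There is $\theta>0$ such that $(x,y)$ is $(m(X),\theta)$-admissible for all $x\in X$.

**Proof** Fix $\bar x\in X$ and put $W=N(\bar x)^\perp$. For $w\in W$, the vector $y-\bar x+w$ has negative inner product with every nonzero normal at $\bar x$. Hence $\bar x+\theta(y-\bar x+w)\in\operatorname{int}X$ for all small $\theta>0$.

By compactness, one $\theta$ works for all $w\in W$ with $\|w\|\le nD$. The same $\theta$ and $W$ then work for all $x$ near $\bar x$. Cover $X$ by finitely many such neighborhoods and take the smallest $\theta$. ∎

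**Proof of Theorem 2.1** Suppose $m(X)<k$. Given $\epsilon>0$, choose an interior point $y$ with $\Delta(y)\le\epsilon/2$. Propositions 3.1 and 2.4, with $\theta$ small, bound $\delta$ below by a positive constant on $\{\Delta\ge\epsilon\}$. Almost surely a best block is drawn infinitely often, so the iterates leave this set.

For the cyclic rule, a step $d$ has gain at least $L\|d\|^2/2$, so the steps tend to zero. Suppose $\bar x$ is a non-optimal limit point. The proofs above give a $k$-coordinate move from $\bar x$ into $\operatorname{int}X$ with negative value in (1). Its block therefore has gain bounded away from zero near $\bar x$. The iterates spend a full cycle near $\bar x$ infinitely often, which is impossible because $f$ is bounded below.

Now suppose $\dim N(x)\ge k$, and let $T$ be the tangent cone at $x$. There is $\nu\in N(x)$ for which

$$F=\{d\in T:\nu^Td=0\}$$

is nonzero and spans a subspace of dimension at most $n-k$. If $\dim N(x)<n$, take $\nu$ in the relative interior of $N(x)$, so that $F=N(x)^\perp$. Otherwise $T$ is pointed, and we take $\nu$ to expose a ray.

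In almost every basis, each $V_S$ meets $F$ only at zero. By compactness there is then $\alpha>0$ with $\nu^Td\le-\alpha\|d\|$ on every $T\cap V_S$. Choose a unit vector $e\in F$ and put $c=-\nu-\alpha e$. No feasible $k$-coordinate move decreases $c^Tx$. However, $e\in T$ and $c^Te<0$, so $x$ is not optimal. ∎

### 3.2 Assumption 2.3 for Round Sets

Roundness provides discs at the middle of a chord, whereas the iteration needs room at its endpoint. The link is that a round set lying nearly inside a cone must also lie nearly inside a sharper cone.

**Proposition 3.2** Let $\kappa=\kappa_k(X)<\infty$, $x\in X$, $\dim U=k$ and $\sigma>0$. Suppose that

$$\nu^T(z-x)+\sigma\|P_U(z-x)\|\le\beta\qquad\text{for all }z\in X.$$

Then, for every integer $j\ge0$,

$$\nu^T(z-x)+\frac\sigma\kappa(1+\kappa^{-2})^{j/2}\|z-x\|\le2^{j+1}\beta\qquad\text{for all }z\in X.$$

**Proof** Translate so that $x=0$. For each $z\in X$ there is a subspace $W$ of dimension $n-k+1$ such that $z/2\pm w\in X$ whenever $w\in W$ and $\|w\|=\|z\|/(2\kappa)$.

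By counting dimensions, we can choose such a $w$ in $U$. Averaging the hypothesis at $z/2\pm w$ gives $\nu^Tz/2+\sigma\|w\|\le\beta$. This is the case $j=0$.

Since $\dim W\ge2$, we can also choose $w\perp z$. Then

$$\|z/2\pm w\|=\tfrac12(1+\kappa^{-2})^{1/2}\|z\|.$$

Averaging the inequality for $j$ at these two points gives the inequality for $j+1$. ∎

**Proposition 3.3** A round body satisfies Assumption 2.3 in every basis with $\theta=2^{-j-2}$, where $j=\lceil4\kappa^2\ln(4n^2\kappa)\rceil$.

**Proof** Take $x=0$ and $y\ne0$. We find a disc in $X$ of center $\theta y$, radius $n\theta\|y\|$ and codimension $k-1$. By compactness, it suffices to treat $y\in\operatorname{int}X$.

Consider the polar body

$$P=\{\nu:\nu^T(z-\theta y)\le1\text{ for all }z\in X\},$$

and put $h(\nu)=\max_{z\in X}\nu^Tz\ge0$. For $\nu\in P$ we have $h(\nu)\le1+\theta h(\nu)$, so $h(\nu)\le2$. Taking $z=0$ also gives $\nu^Ty\ge-1/\theta$.

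Let $a+E$ be a John ellipsoid of $P$, with semiaxes $\sigma_1\ge\dots\ge\sigma_n$, and let $U$ be the span of the first $k$ axes. Since $h\le2$ on $a+E$, Proposition 3.2 applies with $\nu=a$, $\sigma=\sigma_k$ and $\beta=2$. Our choice of $j$ makes $(1+\kappa^{-2})^{j/2}\ge4n^2\kappa$. Taking $z=y$ yields

$$4n^2\sigma_k\|y\|\le2^{j+2}+1/\theta=2/\theta.$$

Because $0\in P$, we have $P\subset2nE$. If $w$ is orthogonal to the first $k-1$ axes, it follows that $\nu^Tw\le2n\sigma_k\|w\|$ for all $\nu\in P$. This is at most $1$ when $\|w\|\le n\theta\|y\|$. The bipolar theorem then gives $\theta y+w\in X$. ∎

Together with Proposition 2.5, this proves part 1 of Theorem 2.2.

### 3.3 Necessity of Roundness

For a $k$-dimensional subspace $U$, let $\gamma(U)$ be the minimum of $\|P_Ud\|$ over unit vectors $d$ with at most $k$ nonzero coordinates. It is continuous in $U$. For fixed $U$, it is positive in almost every basis.

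**Proposition 3.4** Let $X$ be a body and $1\le K<\kappa_k(X)$. There is a $k$-dimensional subspace $U$ such that, in every basis, some linear objective and starting point require at least

$$\frac{\gamma(U)K}{180n^{3/2}}$$

moves of any descent path that halves the gap.

**Proof** There is a chord of length $\ell$ whose midpoint $z$ is not the center of any disc in $X$ of radius $\rho=\ell/(2K)$ and codimension $k-1$. By compactness, this failure persists under small perturbations of the chord. We may therefore assume $z\in\operatorname{int}X$.

Put $M=(X-z)\cap(z-X)$. The $k$ shortest semiaxes of its John ellipsoid are smaller than $\rho$. If $U$ is their span, then $\|P_Uw\|\le\sqrt n\rho$ for all $w\in M$.

We next compare $M$ with a cap of $X$, in the manner of [ELR70]. Let $a$ be the center of a John ellipsoid of the polar $P$ of $X-z$, and define

$$Y=\{x\in X:a^T(x-z)\ge-1\}.$$

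Since $a\in P$, we have $z+M\subset Y$, so $Y$ contains the chord. For $\nu\in P$, the point $a-(\nu-a)/n$ also belongs to $P$. Hence every $v\in Y-z$ satisfies

$$-\nu^Tv\le n-(n+1)a^Tv\le2n+1.$$

Thus $Y-z\subset(2n+1)M$. Assuming $\gamma(U)>0$, as we may, every $k$-coordinate move within $Y$ has length at most $\eta\ell$, where

$$\eta=\frac{3n^{3/2}}{\gamma(U)K}.$$

Write $Y=\{x\in X:s(x)\le1\}$ with $s$ affine and $\min_Xs=0$. If $a=0$, take $s=0$. Let $r$ be the coordinate along the chord, shifted and scaled so that $r(Y)=[0,1]$. Each move within $Y$ changes $r$ by at most $\eta$. Finally, let $[r_0,r_1]$ be the range of $r$ on $Y'=\{x\in X:s(x)\le1/64\}$.

*Case 1: $r_0\ge0.1$ or $r_1\le0.9$.* Minimize $s$, starting at a point of $Y$ with $r=0$ or $r=1$, respectively. A descent path stays in $Y$ and needs at least $0.1/\eta$ moves to reach $Y'$. Six successive halvings reach $Y'$. So there is a starting point from which a halving takes at least $1/(60\eta)$ moves.

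*Case 2: $r_0<0.1$ and $r_1>0.9$.* Minimize $\phi=s+r/4$, starting at a point of $Y'$ with $r>0.9$. There $\phi<0.27$. The corresponding sublevel set in $X$ is convex and avoids $\{s=1\}$, where $\phi\ge1$. It therefore lies in $Y$, and $0\le\min_X\phi<0.05$.

As long as $r\ge0.8$, the gap exceeds $0.15$, which is more than half its initial value. Halving it takes at least $0.1/\eta$ moves. ∎

If $\kappa_k(X)=\infty$, let $K\to\infty$ along a sequence for which the subspaces converge to some $U$. In almost every basis $\gamma(U)>0$, and the lower bounds tend to infinity. This proves part 2 of Theorem 2.2.

The maximum of $\gamma(U)$ over bases is a positive number depending only on $n$ and $k$. Together with $H_k(X)\ge1$, this proves the lower bound in part 3.

### 3.4 A Polynomial Bound on the Halving Time

The constant in Proposition 3.3 is exponentially small in $\kappa^2$. To obtain a polynomial bound, we show that a trajectory cannot contain many best steps with small gain. In this subsection $X$ is a round body, $f(x)=-c^Tx$, $L=0$ and $\alpha=1/(32n^4)$.

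**Proposition 3.5** Suppose $\delta=\delta(x)$ satisfies $0<2\delta<\Delta(x)$. There are $\sigma>0$, a vector $\nu$ with $\|\nu-c\|\le2\sigma$, and a $k$-dimensional subspace $U$ such that, for all $z\in X$,

$$c^T(z-x)\le2\delta+\sigma\|z-x\|, \tag{3}$$

$$\nu^T(z-x)+\alpha\sigma\|P_U(z-x)\|\le2\delta. \tag{4}$$

**Proof** Put $h(v)=\max_{z\in X}v^T(z-x)$ and $Z=\{v:h(v)\le2\delta\}$. This closed convex set has nonempty interior and does not contain $c$. Let $p$ be its nearest point to $c$, and put $\sigma=\|c-p\|$. This gives (3).

Let $\nu+E$ be a John ellipsoid of $Z'=\{v\in Z:\|v-p\|\le\sigma\}$, with semiaxes $\sigma_1\ge\dots\ge\sigma_n$. Then $\|\nu-c\|\le2\sigma$. If $\sigma_k\ge\alpha\sigma$, then (4) holds with $U$ the span of the first $k$ axes.

Suppose instead that $\epsilon=2n\sigma_k/\sigma<1/(16n^3)$. Let $U_0$ be the span of the first $k-1$ axes. Since $Z'-p\subset2nE$, convexity gives

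$$\operatorname{dist}(v-p,U_0)\le\epsilon(\sigma+\|v-p\|)\qquad\text{for all }v\in Z. \tag{5}$$

In a basis matrix of $U_0$, choose the $k-1$ rows $B$ whose determinant is largest in absolute value. Cramer's rule gives $\|u\|\le n\|u_B\|$ for all $u\in U_0$.

Since $X$ is compact, the minimax theorem shows that the gain of a block $S$ equals $\inf\{h(v):v_S=c_S\}$. For each $i\notin B$, there is therefore $v^i\in Z$ that agrees with $c$ on $B\cup\{i\}$. Write $v^i-p=u^i+w^i$ with $u^i\in U_0$ and $w^i\perp U_0$. Then $\|u^i\|\le n(\sigma+\|w^i\|)$, and (5) gives

$$\|w^i\|\le\epsilon(n+1)(\sigma+\|w^i\|),\qquad\text{so}\qquad\|w^i\|\le4n\epsilon\sigma.$$

Any two of the vectors $v^i$ agree on $B$. Hence

$$\|v^i-v^j\|\le(n+1)\|w^i-w^j\|\le16n^2\epsilon\sigma.$$

For $j\notin B$, coordinate $j$ of $v^i-c$ equals that of $v^i-v^j$. It follows that $\|v^i-c\|\le16n^{5/2}\epsilon\sigma<\sigma$, contradicting the choice of $p$. ∎

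**Proof of the upper bound in Theorem 2.2** Scale $c$ so that $\Delta(x^0)=1$, and consider the iterations that begin with gap greater than $1/2$. Call such an iteration *productive* if it draws a best block. This has conditional probability at least $2^{-n}$. It therefore suffices to bound the number of productive iterations on every trajectory by $(2n\kappa)^{O(n)}$.

At most eight of them have $\delta\ge1/8$. Proposition 3.5 applies to the others, since $\delta>0$ by Propositions 3.3 and 2.4. Apply Proposition 3.2 to (4), first with $j=0$ and then with the least $j$ such that $\alpha(1+\kappa^{-2})^{j/2}\ge3\kappa$. Using $\|\nu-c\|\le2\sigma$ in the second case, we obtain, for all $z\in X$,

$$\nu^T(z-x)+\frac{\alpha\sigma}{\kappa}\|z-x\|\le4\delta, \tag{6}$$

$$c^T(z-x)+\sigma\|z-x\|\le\Theta\delta. \tag{7}$$

Here $\Theta=2^{j+2}$ and $\log\Theta=O(\kappa^2\log(2n\kappa))$.

Let $D_0$ be the diameter of $\{z\in X:\Delta(z)\le1\}$. Taking $z=x^\star$ in (7) and (3) gives $\delta\ge1/(2\Theta)$ and $\sigma\ge1/(4D_0)$. Taking a point of this sublevel set at distance at least $D_0/2$ from $x$ in (7) gives $\sigma\le2\Theta/D_0$. Thus $\delta$ and $\sigma$ each occupy $O(\log\Theta)$ dyadic ranges.

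Fix ranges $[\bar\delta,2\bar\delta)$ and $[\bar\sigma,2\bar\sigma)$. The corresponding vectors $\nu$ lie within $4\bar\sigma$ of $c$. Partition that ball into at most $(1+32\kappa/\alpha)^n$ cells of diameter at most $\alpha\bar\sigma/(2\kappa)$.

Suppose two iterates $x,x'$ have the same ranges and cell. Adding (6) for $x$ at $z=x'$ to (6) for $x'$ at $z=x$ gives

$$\|x'-x\|\le\frac{32\kappa\bar\delta}{\alpha\bar\sigma}.$$

By (3), $|c^T(x'-x)|\le68\kappa\bar\delta/\alpha$. The objective is monotone, and each productive iteration in this class gains at least $\bar\delta$. The class therefore contains at most $1+68\kappa/\alpha$ productive iterations. Multiplying by the number of classes gives $(2n\kappa)^{O(n)}$. ∎

### 3.5 Intersections of Convex Sets

Intersecting the subspaces $W$ shows how admissibility behaves under intersection: the values of $m$ add, and we keep the smallest $\theta$. This lets us combine round sets with sets that are adapted to the coordinates. Here $X$ may have empty interior.

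**Proposition 3.6** Let the compact set $X$ be a finite intersection of sets of the following types. If $k$ exceeds the sum of their values of $m$, then Assumption 2.3 holds with the smallest of their values of $\theta$.

| Set | $m$ | $\theta$ |
|---|---|---|
| A product of closed intervals | $0$ | $1/n$ |
| $\{x:Ax\in K\}$, with $K$ closed and convex | $\operatorname{rank}A$ | $1/n$ |
| $\{x:\sum_ig_i(x_i)\le0\}$, with each $g_i$ convex | $1$ | $1/n$ |
| $\{g\le0\}$, with $g$ $\mu_g$-strongly convex and $\nabla g$ $L_g$-Lipschitz | $1$ | $\mu_g/(2L_gn^2)$ |
| A body with $\kappa_{r+1}<\infty$ | $r$ | as in Proposition 3.3 |

**Proof** For $\theta=1/n$, each coordinate of $x+\theta d'$ lies between those of $x$ and $y$. This proves the first row. For the second, take $W=\ker A$.

For the third, put $b_i=g_i(y_i)-g_i(x_i)$ and $W=\{w:\sum_{i:d_i\ne0}b_iw_i/d_i=0\}$. Then $\sum_i\tau_ib_i=\sum_ib_i$, and convexity gives

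$$\sum_ig_i(x_i+\theta\tau_id_i)\le\sum_ig_i(x_i)+\theta\sum_ib_i\le0.$$

For the fourth, $z=x+\theta d$ satisfies $g(z)\le-\mu_g\theta(1-\theta)\|d\|^2/2$. A displacement orthogonal to $\nabla g(z)$, of length at most $n\theta\|d\|$, raises $g$ by at most $L_gn^2\theta^2\|d\|^2/2$. It is therefore feasible for the stated $\theta$. The last row is Proposition 3.3. ∎

These constants do not involve a Slater point or the angles at which the sets meet. For instance, $k=3$ gives (2) on the intersection of the probability simplex with any $l_p$ ball, with $q$ depending only on $n$. With a Slater point, we can admit arbitrary bodies as well.

**Proposition 3.7** In Proposition 3.6, also allow sets $\{g\le0\}$ with $g$ convex and $\nabla g$ Lipschitz, each counted with $m=1$, and arbitrary bodies $Y$, each counted with $m=m(Y)$. Suppose some $x^\circ\in X$ satisfies the new inequalities strictly and lies in the interior of each $Y$. If $k$ exceeds the total count, then $\Delta(x^t)\to0$ almost surely. If no bodies $Y$ are added, then $\mathbb E\Delta(x^t)=O(1/t)$.

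**Proof** Put $F=\max_X\Delta$. For $\Delta(x)\ge\epsilon>0$, take $y=x^\star+\eta(x^\circ-x^\star)$ with $\eta=\epsilon/(2F)$. Then $-\nabla f(x)^Td\ge\epsilon/2$.

Each new inequality satisfies $g(x+\theta d)\le\theta\eta g(x^\circ)$. The argument for the fourth row makes $(x,y)$ $(1,\theta)$-admissible for that set whenever

$$\theta\le\frac{2\eta|g(x^\circ)|}{L_gn^2D^2}.$$

Proposition 3.1 handles each $Y$. Proposition 2.4 now gives $\delta(x)\ge\theta\epsilon/4$ for a sufficiently small $\theta$ independent of $x$, which proves convergence.

Without the bodies $Y$, we can take $\epsilon=\Delta(x)$ and let $\theta$ be a fixed multiple of $\epsilon$. Then $\delta(x)$ is at least a fixed multiple of $\Delta(x)^2$. Jensen's inequality and the recursion in Proposition 2.5 give $O(1/t)$. ∎

## 4 Examples

### 4.1 Rotated $l_p$ Balls

Let $X$ be the unit $l_p$ ball, with $n\ge3$, $1<p<\infty$ and $p\ne2$. In the standard basis, pairs satisfy (2) by Proposition 3.6. In every basis, pairs converge because $m(X)=1$. Nevertheless, in almost every basis (2) fails for every $k<n$.

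By Theorem 2.2, it suffices to find chords of length at least $2\tau$ whose midpoints $z$ support two-dimensional discs of radius only $o(\tau)$ as $\tau\to0$.

- For $p>2$, join the boundary points $(\xi,\dots,\xi,\pm\tau)$. If $z\pm w\in X$, adding the two constraints gives $w_i=O(\tau^{p/2})$ for $i<n$. Every such disc has a direction with $w_n=0$.
- For $p<2$, join the boundary points $(\xi\pm\tau,\xi\mp\tau,0,\dots,0)$. If $z\pm w\in X$, then $w_1+w_2=O(\tau^2)$ and $w_i=O(\tau^{2/p})$ for $i\ge3$. Every such disc has a direction with $w_1=w_2$.

### 4.2 The Path Assumption Alone Is Not Sufficient

By Theorem 2.1, for any body the path assumption implies convergence in almost every basis. In an exceptional basis the method can still jam, as other constrained descent methods can [Wol72].

Use coordinates $(s,u,y,z)$ on $\mathbb R^4$, and define

$$a=z-y^2/s,\qquad b=2-(s-3)^2-u^2,$$

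$$X=\{a\ge0,\ b\ge0,\ \sqrt a+\sqrt b\ge z^{40}\}.$$

On the disc $b\ge0$ we have $s>1$, so both $a$ and $b$ are concave there. Hence $X$ is convex. It is compact and has $(3,0,0,1/2)$ as an interior point.

**Proposition 4.1** This body satisfies the path assumption with $k=2$. For $f=-s+2u+z$ and $L=1$, a cyclic run of (1) converges to a non-optimal point.

**Proof** *The path assumption.* Near a point with $z>0$, the set is given by $(z^{40}-\sqrt a)_+^2\le b$ if $a>0$, and by $(z^{40}-\sqrt b)_+^2\le a$ if $b>0$. Both inequalities are convex, locally differentiable and strictly feasible. Thus every boundary point with $z>0$ has a unique normal direction.

Fix an objective vector $c\ne0$. Any interior point can reach any better interior point by improving pair moves. To see this, choose $i$ with $c_i\ne0$. Split their difference $d$ into three vectors supported on the pairs $\{i,j\}$, each with objective value $c^Td/3$. Repeat these three moves $R$ times at scale $1/R$, with $R$ large.

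A non-optimal boundary point with $z>0$ has an improving pair move into the interior, as in Section 3.1. Consider a non-optimal point with $z=0$, and hence $y=0$. If $c_y=0$ and $c_z\ge0$, one $(s,u)$ move reaches a minimizer. Otherwise a short improving $(y,z)$ move reaches $z>0$.

It remains to reach a minimizer from interior points of arbitrarily small gap. For a minimizer with $z>0$, use a coordinate in which its normal is nonzero. For a minimizer $(w^\star,0,0)$, start at $(w,0,\epsilon)$, with $w$ inside the disc near $w^\star$ and $\epsilon$ small. Move $w$ to $w^\star$ and then $z$ to zero, omitting a move if it leaves the objective unchanged.

*Failure of convergence.* Cycle through the blocks $su,sy,sz,uz,uy,yz$. Suppose a cycle starts with $y>0$ small, with $(s,u)$ within $0.1$ of $(4,-1)$, and with $a,b\le y^{158}$. All implied constants below are absolute. We have

$$\nabla a=(y^2/s^2,\,0,\,-2y/s,\,1),\qquad\nabla b=(-p_1,p_2,0,0),$$

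where $p_1,p_2\in[1.7,2.3]$ in a neighborhood of this region. On each of the first five blocks, $\nabla f=\alpha\nabla a+\beta\nabla b$ with the following nonnegative multipliers.

| Block | $\alpha$ | $\beta$ |
|---|---|---|
| $su$ | $(2p_1/p_2-1)s^2/y^2$ | $2/p_2$ |
| $sy$ | $0$ | $1/p_1$ |
| $sz$ | $1$ | $(1+y^2/s^2)/p_1$ |
| $uz$ | $1$ | $2/p_2$ |
| $uy$ | $0$ | $2/p_2$ |

By concavity of $a$ and $b$, the step $d$ satisfies

$$\tfrac12\|d\|^2\le-\nabla f^Td\le\alpha a+\beta b.$$

If $a,b=O(y^r)$ before the step, then $\|d\|$ and the new values of $a,b$ are $O(y^{r/2-1})$. Starting from $r=158$, the five exponents are $78,38,18,8,3$. The total displacement is therefore $O(y^3)$. After the $uy$ step, $b\le z^{80}$, since otherwise lowering $u$ would improve the subproblem.

In the final step, the objective $z'+\frac12(y'-y)^2+\frac12(z'-z)^2$ is at least

$$Q(y')=y'^2/s+\tfrac12(y'-y)^2.$$

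The minimizer of $Q$ is $\hat y=sy/(s+2)$. The feasible choice $(\hat y,\hat y^2/s+y^4)$ has objective value $Q(\hat y)+O(y^4)$. Hence the new point has $y'=\hat y+O(y^2)$ and $z'=O(y^2)$. It also has $a'\le z'^{80}$, since otherwise lowering $z'$ would improve the subproblem.

A full cycle thus multiplies $y$ by a factor in $[1/2,3/4]$ and ends with $a,b=O(y^{160})$. For small $y$, this restores the condition $a,b\le y^{158}$.

Start with $(s,u)=(4,-1)$, $a=z^{80}$ and $y=y_0>0$, with $y_0$ and $z$ small. By induction, the total displacement of $(s,u)$ is $O(y_0^3)$, while $y,z\to0$. The limiting objective value is $-6+O(y_0^3)$, whereas the minimum is $-3-\sqrt{10}<-6.16$. ∎

## 5 Conclusion

We have identified the geometry that governs coordinate descent on a convex body in generic coordinates. Normal cones determine how many coordinates must move together. The number $\kappa_k(X)$ determines whether the rate of projected gradient descent is attained, and it fixes the worst-case halving time up to a polynomial in each dimension. The same analysis gives convergence and rates on intersections of convex sets.

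For exceptional bases our conditions are sufficient but not necessary. We have also not optimized the dependence on $n$, for which better bounds exist with a single linear constraint [NP14]. It remains open whether choosing a best block at every iteration halves the gap in a number of steps polynomial in $n$ and $\kappa_k(X)$ jointly.
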